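\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{lemma}{Lemma}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\X}{\mathcal{X}_\phi}

\title{Matching Bounds on the Load of Non-Adaptive Distributed Compression in Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how many bits a gateway must collect to recover each of $n$ messages in $[-q,q]$ to accuracy $\epsilon$, when the message vector is $k$-sparse in an orthonormal basis known only to the gateway. Recovery must succeed with high probability for every basis and every fixed message vector. For a random network with edge probability $p$ and failure probability $n^{-\gamma}$, the packet bound of Nabaee and Labeau for one-step Quantized Network Coding (QNC) has order at least $kp^{-1}(q/\epsilon)^2\log n$. With a different local coding rule and an exhaustive-search decoder, we reduce it to $O_\gamma(k+p^{-1}\log n)$. We then prove that the least total network load is
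\[
(1+o(1))\,k\Big(\frac32\log_2\frac nk+\log_2\frac q\epsilon\Big)\ \text{bits},
\]
provided that $p^{-1}\log n\ll k\le n^{1-c}$ and $\sqrt{\log n}\ll q/\epsilon\le n^{O(1)}$, with $c,\gamma>0$ fixed. The lower bound covers all encoders that do not know the basis, including centralized and nonlinear ones. In this range, not knowing the basis costs $(\frac12+o(1))k\log_2(n/k)$ extra bits.
\end{abstract}

\section{Introduction}

This paper concerns the gathering of correlated real-valued messages at a gateway node. When the correlation is known, distributed source coding \cite{SW} and random linear network coding \cite{Ho} remove the redundancy between nodes. We consider the non-adaptive case, in which the messages are sparse in a basis that the encoders do not know.

For this case, Nabaee and Labeau proposed one-step QNC \cite{NL0,NL}. Each node sends its quantized message to its neighbors, and some nodes then forward a quantized random combination of what they hold. Their analysis, based on \cite{WGR}, gives a sufficient number of packets in which the sparsity, the inverse edge density and the inverse squared accuracy are multiplied together. It has no accompanying converse.

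Related work on sparse measurement matrices counts real-valued measurements. For density $p$, order $p^{-1}k\log(en/k)$ rows suffice \cite{JLPY}. For the canonical basis and $p\lesssim1/k$, order $p^{-1}\log n$ rows suffice \cite{Abd}. The cost in bits is studied in quantized compressed sensing \cite{GFR,BJKS}. The closest work there is that of Boufounos \cite{Bou}, whose periodic quantizer ties the rate of a model-independent encoder to the metric entropy of the model, for dense projections and Euclidean error. The lower bounds of \cite{DIPW,PW} concern signals that are only approximately sparse. To our knowledge, the leading constant of the load has not been determined for exactly sparse messages and a per-node error criterion, even without network constraints.

We determine it in the range stated in the abstract. Two facts explain the answer. First, an estimate with Euclidean error slightly below $\epsilon\sqrt k$ can be corrected cheaply to have error $\epsilon$ at every node. Second, an encoder that does not know the basis is forced to reach about this Euclidean accuracy, which is much finer than $\epsilon\sqrt n$. Each of the $k$ coefficients therefore costs $\frac12\log_2(n/k)$ more bits than it would with a known basis. The second fact is the main new ingredient.

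Our codes use the quantizer of \cite{Bou}, the CountSketch estimator \cite{CCF}, and the cell counting of \cite{TV}. The converse borrows the use of Hellinger distance and independent blocks from \cite{BJKS2}, an information-density argument from \cite{VH}, and Borell's inequality \cite{Bor}, which was applied to coding converses in \cite{LHV}.

Section~\ref{sec:model} fixes the model, and section~\ref{sec:qpf} gives two benchmarks. Section~\ref{sec:qnc} describes the codes, section~\ref{sec:analysis} states the upper and lower bounds, and section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

\section{Network Model and Notation}\label{sec:model}

The network is a directed graph on $\mathcal V=\{1,\dots,n\}$, $n\ge2$. Each ordered pair of distinct nodes is an edge independently with probability $p>0$. (The number of edges is fixed in \cite{NL}, but the proof there uses independent matrix entries.) A packet of length $L$ on a link of capacity $C_0$ carries $b=LC_0$ bits, and we treat $b$ as an integer design parameter.

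For an orthonormal $n\times n$ matrix $\phi$ and $1\le k\le n$, the admissible message vectors form the set
\[
\X=\{x\in[-q,q]^n:\ \|\phi^Tx\|_0\le k\}.
\]
In a \emph{one-step scheme}, every node first sends one $b$-bit packet, the same on all its outgoing edges. Then $m\le n$ nodes, fixed before the graph is drawn, each forward one $b$-bit function of their message and their received packets. We number these nodes $1,\dots,m$. As in \cite{NL}, the forwarded packets are delivered without loss, and the \emph{total network load} counts only these packets. It equals $m\cdot L$ channel uses, or $B=mb$ bits.

A random seed $\omega$, independent of the messages, contains the graph and all coding coefficients. The decoder knows $\omega$, $\phi$ and the forwarded packets. The nodes know the numerical parameters of the problem, but not $\phi$.

More generally, a \emph{non-adaptive code} of load $B$ consists of an encoder $M=f(x,\omega)\in\{0,1\}^B$, which does not depend on $\phi$, and a decoder $\hat X=\hat X(M,\omega,\phi)$. Both are measurable. Every one-step scheme is such a code. A code is \emph{$(\epsilon,\delta)$-reliable} if
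\begin{equation}\label{eq:rel}
\PP(|\hat X_v-x_v|>\epsilon)\le\delta\qquad\text{for all }\phi,\ x\in\X,\ v\in\mathcal V .
\end{equation}
It has \emph{distortion level} $D_0$ if $\EE|\hat X_v-x_v|\le D_0$ for all such $\phi,x,v$. Both guarantees hold for each fixed $x$, which is also the form of the argument in \cite{NL}. No prior on the messages is assumed.

Throughout, $0<\epsilon\le q/3$, $0<\delta\le1/8$, $\log=\log_2$, and
\[
R_0=\log\frac nk+\log\frac q\epsilon,\qquad
R=\frac32\log\frac nk+\log\frac q\epsilon,\qquad
\lambda=\ln\frac{8n}\delta,\qquad a=\frac\lambda p .
\]
We write $s\ll t$ for $s/t\to0$.

\section{Quantization and Packet Forwarding}\label{sec:qpf}

Let $\mathbf Q$ be the uniform $b$-bit quantizer on $[-q,q]$, whose error is at most $q2^{-b}$. Quantization and Packet Forwarding (QPF) delivers all the values $\mathbf Q(x_v)$. It is the one-step scheme with $m=n$, and it reaches accuracy $\epsilon$ with load $n\lceil\log(q/\epsilon)\rceil$.

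A second benchmark is a single encoder that sees all of $x$ and knows $\phi$. The set $\X$ is a union of $\binom nk$ central $k$-dimensional sections of the cube. By the usual volume comparison, each section has an $\epsilon$-net in the maximum norm with at most $(1+2q/\epsilon)^k$ points. Sending the index of a net point gives the following.

\begin{corollary}\label{cor:adaptive}
A centralized encoder that knows $\phi$ attains $\|\hat X-x\|_\infty\le\epsilon$ on $\X$ with $kR_0+O(k)$ bits.
\end{corollary}

\section{One-Step Quantized Network Coding}\label{sec:qnc}

We keep the communication pattern of \cite{NL} and change the function computed at the forwarding nodes. In the first step, node $v$ sends $\tilde x_v=\mathbf Q(x_v)$. Forwarding node $i$ forms a set $\Gamma_i$ from its in-neighbors, adding itself with probability $p$. The sets $\Gamma_i$ are independent, and each contains every node independently with probability $p$. All coefficients below are drawn independently.

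\paragraph{Long packets.}
There are $m=m_1+m_2$ forwarding nodes. Each of the first $m_1$ sends the $b$ bits
\begin{equation}\label{eq:bits}
\Big\lceil \Delta^{-1}\sum_{v\in\Gamma_i}g_{ijv}\tilde x_v+U_{ij}\Big\rceil \bmod 2,\qquad j=1,\dots,b,
\end{equation}
where $g_{ijv}$ is standard Gaussian and $U_{ij}$ is uniform on $[0,1]$. Each of the other $m_2$ thins $\Gamma_i$ to a set $\Gamma_i'$ of density $1/h$ and sends
\begin{equation}\label{eq:sum}
\sum_{v\in\Gamma_i'}\beta_{iv}\tilde x_v,\qquad \beta_{iv}\text{ uniform on }\{-1,+1\},
\end{equation}
quantized uniformly to $b$ bits on $[-nq,nq]$. The decoder uses the first group to find a rough estimate of $x$, and the second to correct it at each node. The values of $m_1,m_2,\Delta,h$ are given in Appendix~A.

\paragraph{Short packets.}
The quantizer levels are identified with the field $\mathbb F_{2^b}$. Node $i$ forwards $\sum_{v\in\Gamma_i}\beta_{iv}\tilde x_v$, computed in this field with uniform coefficients. The decoder looks for an element of $\mathbf Q(\X)$ that agrees with all packets.

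\section{Distortion Analysis for One-Step Quantized Network Coding}\label{sec:analysis}

For $\delta=n^{-\gamma}$, the sufficient condition in \cite[Theorem 5.1]{NL} is
\begin{equation}\label{eq:old}
m>48(1+\gamma)\frac{(\kappa^2-1)k\,q_{\max}'^{\,2}+\Delta_Q^2}{\epsilon^2}\ln n .
\end{equation}
Here $\Delta_Q$ is the quantizer step, $q'_{\max}$ is the largest magnitude of a coefficient of $\phi^Tx$, and $\kappa^2\ge2$ has order $1/p$ when $p\ge1/n$. On $\X$ we have $q'_{\max}\ge q$, so the right side of \eqref{eq:old} has order at least $ka(q/\epsilon)^2$. For uniformly distributed messages, $kq_{\max}'^{\,2}\ge\EE\|X\|_2^2=nq^2/3$, so it even exceeds $n$. Our first theorem replaces this product by a sum.

\begin{theorem}\label{th:long}
Let $b$ satisfy $2^b\ge2^{11}b^4\lambda nq/\epsilon$. There is a one-step scheme with $b$-bit packets such that $\PP(\|\hat X-x\|_\infty>\epsilon)\le\delta$ for all $\phi$ and $x\in\X$, and
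\begin{equation}\label{eq:upper}
m\le C(k+a),\qquad mb\le kR+C\Big(k\log(b\lambda)+ab\log\big(2+\tfrac ka\big)\Big),
\end{equation}
where $C$ is an absolute constant.
\end{theorem}
\begin{proof}See Appendix~A.\end{proof}

The packets can also be as short as those of QPF, at the cost of a larger leading constant.

\begin{theorem}\label{th:short}
Let $b\ge\log(q/\epsilon)$ and
\begin{equation}\label{eq:short}
2k+\frac{4k}b\log\frac{en}k+\frac{4(\lambda+b)}p\le m\le n .
\end{equation}
For all $\phi$ and $x\in\X$, the short-packet scheme recovers $\mathbf Q(x)$ exactly with probability at least $1-\delta$. In particular, it is $(\epsilon,\delta)$-reliable.
\end{theorem}
\begin{proof}
A family of $N\ge k$ affine half-spaces has at most $\sum_{i\le k}\binom Ni\le(eN/k)^k$ membership patterns on $\mathbb R^k$. The value of $\mathbf Q(x)$ is determined by $n2^b$ half-spaces. Summing over supports gives $|\mathbf Q(\X)|\le(en/k)^{2k}2^{kb}$.

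A vector at Hamming distance $w$ from $\mathbf Q(x)$ agrees with one packet with probability at most
\[
\pi(w)=2^{-b}+(1-2^{-b})e^{-pw}.
\]
The function $\ln\pi$ is convex and decreasing, and vanishes at $0$. Since $b\ge2$, at $w_0=2b\ln2/p$ we have $\pi(w_0)\le2^{-b/2}=e^{-pw_0/4}$. Hence $\pi(w)\le\max\{2^{-b/2},e^{-pw/4}\}$ for all $w\ge0$. At most $(n2^b)^w$ vectors are at distance $w$. By \eqref{eq:short}, the error probability is therefore at most
\[
|\mathbf Q(\X)|\,2^{-bm/2}+\sum_{w\ge1}\big(n2^be^{-pm/4}\big)^w\le2^{-2b\lambda}+\sum_{w\ge1}(\delta/8)^w\le\delta.\qedhere
\]
\end{proof}

We turn to lower bounds, beginning with those given by standard counting arguments.

\begin{theorem}\label{th:basic}
Every $(\epsilon,\delta)$-reliable code has $B\ge k((1-4\delta)R_0-5)$, even if its encoder is given $\phi$. An $(\epsilon,\delta)$-reliable one-step scheme also has $4^b\ge(1-\delta)q/\epsilon$ and, if $m<n$, $(1-p)^m\le2\delta$.
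\end{theorem}
\begin{proof}
Let $d$ be the largest power of two not exceeding $n/k$. Take $\phi$ block diagonal, with $k$ normalized Hadamard blocks of size $d$. Independently in each block, let the message be $3\epsilon i$ times a $\pm1$ Hadamard column, with the column and $i\in\{1,\dots,\lfloor q/(3\epsilon)\rfloor\}$ uniform. Set the remaining messages to zero. Each block has at least $2^{R_0}/12$ possible values, and any two differ by more than $2\epsilon$ on at least half of its nodes. With probability at least $1-4\delta$, the decoder errs by more than $\epsilon$ on fewer than $d/4$ nodes of a given block, and then that block is identified. Fano's inequality, summed over the blocks, gives the first claim.

Next let $\phi=I$, and let $x$ vanish outside one node $v$. For a fixed seed, $M$ is determined by the at most two packets that $v$ sends. Since $[-q,q]$ contains $\lceil q/\epsilon\rceil$ points more than $2\epsilon$ apart, $4^b\ge(1-\delta)q/\epsilon$. If $v>m$, then with probability $(1-p)^m$ no forwarding node hears $v$. On this event the decoder fails for at least one of $x_v=\pm q$.
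\end{proof}

The first bound matches Corollary~\ref{cor:adaptive}, but it is about $\frac k2\log(n/k)$ below \eqref{eq:upper}. The next theorem shows that non-adaptive codes must pay this difference.

\begin{theorem}\label{th:converse}
Consider a sequence of parameters with
\[
n\to\infty,\qquad \delta\to0,\qquad \sqrt{\log n}\ll q/\epsilon,\qquad \log\log n\ll R\ll k .
\]
Then every sequence of $(\epsilon,\delta)$-reliable non-adaptive codes has $B\ge(1-o(1))kR$.
\end{theorem}
\begin{proof}See Appendix~B.\end{proof}

\begin{corollary}\label{cor:sharp}
Fix $c>0$, let $n\to\infty$, and suppose $p^{-1}\log n\ll k\le n^{1-c}$.
\begin{enumerate}
\item If $\sqrt{\log n}\ll q/\epsilon\le n^{O(1)}$ and $n^{-O(1)}\le\delta\ll1$, the least load of an $(\epsilon,\delta)$-reliable one-step scheme is $(1+o(1))kR$ bits.
\item If $\sqrt{\log n}\ll q/D_0\le n^{O(1)}$, the least total network load of a one-step scheme with distortion level $D_0$ is
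\[
m\cdot L=(1+o(1))\frac k{C_0}\Big(\frac32\log\frac nk+\log\frac q{D_0}\Big).
\]
\end{enumerate}
The same numbers of bits are optimal among all non-adaptive codes.
\end{corollary}
\begin{proof}
In the first case, take the least $b$ allowed by Theorem~\ref{th:long}. Then $b$, $\lambda$ and $R$ have order $\log n$, and $a\ll k$. The remainder in \eqref{eq:upper} is thus $o(kR)$, and Theorem~\ref{th:converse} applies.

For the upper bound in the second case, take $\epsilon=D_0/2$ and $\delta=D_0/(4q)$, and clip the estimates to $[-q,q]$. For the lower bound, Markov's inequality shows that distortion level $D_0$ implies $(KD_0,1/K)$-reliability. Let $K\to\infty$ so slowly that $\log K\ll\log n$ and $\sqrt{\log n}\ll q/(KD_0)$.
\end{proof}

For sparser graphs or coarser accuracy, we still obtain the order of the load.

\begin{corollary}\label{cor:order}
Fix $\gamma>0$. Suppose $\delta=n^{-\gamma}$, $p\le1/2$, $q/\epsilon\le n$ and $R_0\ge12$. Up to factors depending only on $\gamma$, the least load of an $(\epsilon,\delta)$-reliable one-step scheme is
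\[
\min\Big\{n\log\frac q\epsilon,\ \ kR_0+\frac{\log n}p\log\frac q\epsilon\Big\}.
\]
\end{corollary}
\begin{proof}
For the upper bound, use the cheaper of QPF and Theorem~\ref{th:short}, with $b=\lceil\log(q/\epsilon)\rceil$. For the lower bound, Theorem~\ref{th:basic} gives $B\ge kR_0/12$, $b=\Omega(\log(q/\epsilon))$ and $m\ge\min\{n,\frac1{2p}\ln\frac1{2\delta}\}$.
\end{proof}

\section{Conclusion}\label{sec:concl}

In the range of Corollary~\ref{cor:sharp}, one exchange between neighbors suffices to match the best centralized non-adaptive encoder to first order. The remaining loss, $(\frac12+o(1))k\log(n/k)$ bits, is due to not knowing the basis. Our decoders use exhaustive search, and we do not know whether this load is attainable in polynomial time. We have also not determined the leading constant when $q/\epsilon=O(\sqrt{\log n})$ or $kp=O(\log n)$. In those cases Corollary~\ref{cor:order} gives only the order.

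\section*{Appendix A: Proof of theorem~\ref{th:long}}

\paragraph{Parameters and load.}
Set
\[
\tau=\frac\epsilon8\sqrt{\frac k{b\lambda}},\qquad \Delta=\frac{\tau\sqrt p}{3b},\qquad r=\frac\tau{144b^3},\qquad N=\binom nk\Big(1+\frac{2q\sqrt n}r\Big)^k,
\]
\[
m_0=\Big\lceil\frac kb+4a\Big\rceil,\quad m_1=\Big\lceil\frac{\log N}{b-3}\Big\rceil+6m_0,\quad
w=\Big\lceil\frac2p\ln\frac{em_1}{m_0}\Big\rceil,\quad h=16w+\frac k{b\lambda},\quad m_2=\lceil3h\lambda\rceil .
\]
None of these depends on $\phi$, and $1/h\le p$. The assumption on $b$ gives $b\ge11$, $2^b\ge n$, $\sqrt n\,q2^{-b}\le r$ and $nq2^{-b}\le\epsilon/4$. Consequently
\[
\log N\le k(2b+2),\qquad m_1\le3k+6m_0\le4bm_0 .
\]
Substituting the value of $r$ gives $\log N\le kR+O(k\log(b\lambda))$. Also $bm_1\le\log N+O(k+ab)$. Since $m_1/m_0\le6+k/a$, we have $m_2=O(k/b+a\log(2+k/a))$. These estimates prove \eqref{eq:upper}. If $m_1+m_2>n$, QPF with $b$-bit packets already satisfies the theorem, so assume $m_1+m_2\le n$.

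\paragraph{The rough estimate.}
Given $\phi$, the decoder fixes a set $\mathcal N$ of at most $N$ points such that every element of $\X$ is within Euclidean distance $r$ of $\mathcal N$. A point $y$ \emph{passes} if replacing $\tilde x$ by $y$ in \eqref{eq:bits} changes fewer than $m_0$ of the $m_1$ packets. The decoder selects the first point of $\mathcal N$ that passes.

Fix $y$, and put $z=\tilde x-y$ and $s_i=\|z_{\Gamma_i}\|_2/\Delta$. Given $\Gamma_i$, the $b$ bit comparisons in packet $i$ are independent, and each satisfies
\begin{equation}\label{eq:onebit}
\PP(\text{disagree})\le s_i,\qquad \PP(\text{agree})\le\tfrac12+\tfrac12e^{-\pi^2s_i^2/2}.
\end{equation}
The first bound holds because a uniform dither separates the ceilings of two numbers with probability at most their distance. The second is \cite[Lemma 3.1]{Bou}. In particular, when $s_i^2\ge b$, the whole packet agrees with probability at most $2\cdot2^{-b}$.

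Some $y\in\mathcal N$ has $\|z\|_2\le2r$. For this point, the packets disagree independently, each with probability at most $2br\sqrt p/\Delta=1/(24b)$. The expected number of disagreements is at most $m_0/6$. So this point fails to pass with probability at most $(e/6)^{m_0}\le e^{-\lambda}$.

For general $y$, let $\mathcal H=\{v:|z_v|\ge\sqrt b\,\Delta\}$. Call $y$ \emph{close} if
\begin{equation}\label{eq:close}
|\mathcal H|<w\qquad\text{and}\qquad\sum_{v\notin\mathcal H}z_v^2\le\tau^2 .
\end{equation}
Let $\mathcal A$ be the event that every set of $w$ nodes is disjoint from fewer than $m_0$ of $\Gamma_1,\dots,\Gamma_{m_1}$. Using $pm_0\ge4\lambda$ and the definition of $w$,
\[
\PP(\mathcal A^c)\le n^w(em_1/m_0)^{m_0}e^{-pwm_0}\le e^{-pwm_0/4}\le e^{-\lambda}.
\]

Suppose $y$ violates the second condition in \eqref{eq:close}. Then $\sum_{v\in\Gamma_i\setminus\mathcal H}z_v^2/(b\Delta^2)$ is a sum of independent $[0,1]$-valued variables with total mean at least $9b$. By the Chernoff bound, $\PP(s_i^2<b)\le e^{-b}$. The packets therefore agree independently, each with probability at most $3\cdot2^{-b}$.

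Suppose instead that $y$ violates the first condition. Condition on sets $\Gamma_i$ for which $\mathcal A$ holds. At least $m_1-m_0$ of them meet $\mathcal H$ and so have $s_i^2\ge b$. For $y$ to pass, at least $m_1-2m_0$ of these packets must agree.

In either case, a union bound over the set of agreeing packets gives
\[
\PP(y\text{ passes},\ \mathcal A)\le2^{m_1}(4\cdot2^{-b})^{m_1-2m_0}\le2^{-(b-3)m_1+2bm_0}\le2^{-bm_0}/N .
\]
Summing over $\mathcal N$, the decoder selects a close point except with probability $3e^{-\lambda}$.

\paragraph{Correction at each node.}
Condition on the first group of forwarding nodes, and suppose the selected $y$ is close. The second group is independent of the first. Let $Z_i$ be the received value of \eqref{eq:sum}. For each $i$ with $v\in\Gamma_i'$, the decoder computes
\[
y_v+\beta_{iv}\Big(Z_i-\sum_{u\in\Gamma_i'}\beta_{iu}y_u\Big),
\]
and it takes $\hat X_v$ to be the median of these numbers. Up to two quantization errors, each at most $\epsilon/4$, the displayed number equals $x_v+\xi_i$, where $\xi_i=\sum_{u\in\Gamma_i'\setminus\{v\}}\beta_{iv}\beta_{iu}z_u$.

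Given $v\in\Gamma_i'$, this sum contains an element of $\mathcal H$ with probability at most $w/h\le1/16$. Its part outside $\mathcal H$ has mean zero and variance at most $\tau^2/h\le\epsilon^2/64$. Hence $\PP(|\xi_i|>\epsilon/2\mid v\in\Gamma_i')\le1/8$.

Put $\chi_i=0$ if $v\notin\Gamma_i'$. Otherwise put $\chi_i=1$ if $|\xi_i|\le\epsilon/2$, and $\chi_i=-1$ if not. When $\sum_i\chi_i>0$, the median is within $\epsilon$ of $x_v$. Moreover,
\[
\EE e^{-\chi_i}\le1-\frac1h+\frac1h\Big(\frac7{8e}+\frac e8\Big)\le1-\frac1{3h},
\]
so $\PP(\sum_i\chi_i\le0)\le e^{-m_2/(3h)}\le e^{-\lambda}$. The total failure probability is at most $(n+3)e^{-\lambda}\le\delta$. \qed

\section*{Appendix B: Proof of theorem~\ref{th:converse}}

Extend the encoder $f$ by a constant outside $[-q,q]^n$. Standard Gaussian vectors $G,G'$ are \emph{$\rho$-correlated} if $G'=\rho G+\sqrt{1-\rho^2}Z$, with $Z$ an independent standard Gaussian vector. We use two classical facts. For square-integrable functions with Hermite coefficients $\hat F(\alpha)$ and $\hat F'(\alpha)$,
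\begin{equation}\label{eq:hermite}
\EE F(G)F'(G')=\sum_\alpha\rho^{|\alpha|}\hat F(\alpha)\hat F'(\alpha).
\end{equation}
For bounded $F\ge0$ and $0\le\rho\le1/\sqrt2$,
\begin{equation}\label{eq:borell}
2\log\EE\sqrt{F(G')}\le\EE\log\EE[F(G')\mid G].
\end{equation}
This is Borell's reverse hypercontractive inequality \cite{Bor}, with exponents $1/2$ and $0$.

The following lemma says that a reliable code must react strongly to a small Gaussian perturbation of a block of messages, even one that moves each message by much less than $\epsilon$.

\begin{lemma}
Fix an $(\epsilon,\delta)$-reliable non-adaptive code, a number $\sigma\ge2\epsilon$, and a set $J$ of $d\ge\ell^2$ nodes, where $\ell$ divides $d$. Let $(W,U)$ be independent of $\omega$, with $U\in\mathbb R^{\mathcal V\setminus J}$ lying in a subspace of dimension at most $k-2\ell$ determined by $W$. Put $\Theta=(\omega,W)$ and
\[
P_g(c)=\PP\big(f((\sigma g,U),\omega)=c\mid\Theta\big),\qquad g\in\mathbb R^J,\ c\in\{0,1\}^B .
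\]
Let $G$ be standard Gaussian on $J$, independent of $(\Theta,U)$, and set
\[
e_0=\delta+\PP\big((\sigma G,U)\notin[-q,q]^n\big)+e^{-\ell/4},\qquad \rho_1=\exp\Big(-\frac{4\ell^2\epsilon^2}{\sigma^2d}\Big).
\]
Then there are values $\tilde P_g(c)\in\{0,P_g(c)\}$, measurable in $(\Theta,g)$, such that
\begin{align}
\EE\sum_c\tilde P_G(c)&\ge1-20\sqrt{e_0}-2^{1-\ell/4}-8/\ell,\label{eq:mass}\\
\EE\sum_c\sqrt{\tilde P_G(c)\tilde P_{G'}(c)}&\le2^{-\ell/16}\label{eq:aff}
\end{align}
for every $\rho$-correlated pair $(G,G')$ independent of $\Theta$ with $0\le\rho\le\rho_1$.
\end{lemma}

\begin{proof}
Split $J$ into $\ell$ parts of equal size. Let $Y$ be standard Gaussian on $J$. Let $G^0,G^1$ be conditionally independent given $Y$, each $\sqrt{\rho_1}$-correlated with $Y$. Let $A\in\{0,1\}^\ell$ be uniform and independent of them. Take all of these independent of $(\Theta,U)$. Realize $G$ as the vector equal to $G^{A_i}$ on part $i$, and let $M=f((\sigma G,U),\omega)$. Note that $G$ is $\sqrt{\rho_1}$-correlated with $Y$.

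\emph{Step 1: each bit $A_i$ can be estimated from $(M,\Theta,G^0,G^1)$ with error probability at most $\sqrt{e_0}$.}

Let $\Xi$ consist of $\Theta$ and the restrictions of $G^0,G^1$ to the other parts. Let $K_h$ be the conditional law of the codeword given $\Xi$, when part $i$ of $G$ is replaced by $h$. Write
\[
\beta(h,h')=\sum_c\sqrt{K_h(c)K_{h'}(c)} .
\]
The Bayes error $e^*=\frac12\sum_c\min\{K_h(c),K_{h'}(c)\}$ for deciding between two equally likely values $h,h'$ satisfies
\begin{equation}\label{eq:bayes}
2e^*\le\beta(h,h')\le2\sqrt{e^*},
\end{equation}
where the upper bound follows from Cauchy--Schwarz. The restrictions $H,H'$ of $G^0,G^1$ to part $i$ are $\rho_1$-correlated and independent of $(\Xi,U,A)$. It thus suffices to prove $\EE\beta(H,H')\le2\sqrt{e_0}$.

We compare $H'$ with a perturbation that makes a few large changes. Put $\mu=\ell^2/d$ and $\rho_0=e^{-4\epsilon^2/\sigma^2}$, so that $\rho_1=\rho_0^\mu$. Form $H''$ by replacing each coordinate of $H$, independently with probability $\mu$, by a $\rho_0$-correlated copy. This operation has Hermite multipliers
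\[
\prod_v(1-\mu+\mu\rho_0^{\alpha_v})\ge\prod_v\rho_0^{\mu\alpha_v}=\rho_1^{|\alpha|},
\]
by the weighted arithmetic--geometric mean inequality. Expanding each function $h\mapsto\sqrt{K_h(c)}$ therefore gives
\begin{equation}\label{eq:compare}
\EE\beta(H,H')\le\EE\beta(H,H'').
\end{equation}

Now choose $H$ or $H''$ by a fair coin, and use it as part $i$. The resulting message vector has the law of $(\sigma G,U)$. It lies in the span of the subspace containing $U$ and two known vectors for each of the $\ell$ parts. This span has dimension at most $k$. Extend an orthonormal basis of it to a matrix $\phi$, by Gram--Schmidt. This matrix is determined by $(\Xi,H,H'')$, and the whole construction is independent of $\omega$. Hence \eqref{eq:rel} applies whenever the message vector is in the cube. This is where we use that $f$ does not depend on $\phi$.

For a replaced coordinate, $\sigma(H_v-H_v'')$ is centered Gaussian with variance $2\sigma^2(1-\rho_0)\ge4\epsilon^2$. Its magnitude exceeds $2\epsilon$ with probability at least $1/4$. So, except with probability $(1-\mu/4)^{d/\ell}\le e^{-\ell/4}$, the two candidates differ by more than $2\epsilon$ at some node. Running the decoder with $\phi$ at the first such node identifies the coin with total error probability at most $e_0$. By \eqref{eq:bayes} and Jensen's inequality, $\EE\beta(H,H'')\le2\sqrt{e_0}$. With \eqref{eq:compare}, this completes Step 1.

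\emph{Step 2: construction of $\tilde P$.}

Put $\bar P_Y(c)=\EE[P_G(c)\mid\Theta,Y]$ and $\imath=\log(P_G(M)/\bar P_Y(M))$. The Hamming ball of radius $\ell/10$ around the estimate of $A$ has at most $2^{\ell/2}$ points. By Markov's inequality, it contains $A$ except with probability $10\sqrt{e_0}$. Given $(\Theta,Y,G^0,G^1)$, the probability that it contains $A$ and that $\imath\le\ell/4$ is at most
\[
\sum_c2^{\ell/2}\cdot2^{-\ell}\cdot2^{\ell/4}\bar P_Y(c)=2^{-\ell/4}.
\]
Thus $\PP(\imath\le\ell/4)\le e_1:=10\sqrt{e_0}+2^{-\ell/4}$. The negative part of $\imath$ has mean at most $\EE2^{-\imath}\le1$, so
\begin{equation}\label{eq:density}
\EE(\ell/4-\imath)^+\le e_1\ell/4+1 .
\end{equation}
Set $\tilde P_g(c)=P_g(c)$ if
\begin{equation}\label{eq:keep}
\EE[\log\bar P_Y(c)\mid\Theta,G=g]\le\log P_g(c)-\ell/8,
\end{equation}
and $\tilde P_g(c)=0$ otherwise. The variables $M$ and $Y$ are conditionally independent given $(\Theta,G)$. Hence, almost surely, \eqref{eq:keep} fails at $(G,M)$ only if $\EE[\imath\mid\Theta,G,M]<\ell/8$. In that case $\EE[(\ell/4-\imath)^+\mid\Theta,G,M]>\ell/8$. By \eqref{eq:density}, this has probability at most $2e_1+8/\ell$, which proves \eqref{eq:mass}.

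\emph{Step 3: proof of \eqref{eq:aff}.}

Let $G'$ be a conditionally independent copy of $G$ given $Y$, so that $G,G'$ are $\rho_1$-correlated. Given $G=g$, the vectors $Y$ and $G'$, centered and rescaled, have correlation $\sqrt{\rho_1/(1+\rho_1)}\le1/\sqrt2$. Also $\EE[P_{G'}(c)\mid\Theta,G,Y]=\bar P_Y(c)$. Whenever \eqref{eq:keep} holds, \eqref{eq:borell} therefore gives
\[
\EE\big[\sqrt{P_{G'}(c)}\mid\Theta,G=g\big]\le2^{-\ell/16}\sqrt{P_g(c)} .
\]
Multiplying by $\sqrt{\tilde P_g(c)}$, summing over $c$ and averaging proves \eqref{eq:aff} for $\rho=\rho_1$. By \eqref{eq:hermite}, the left side of \eqref{eq:aff} is nondecreasing in $\rho\ge0$.
\end{proof}

\paragraph{A hard distribution.}
Put $\ell=\lceil32R\rceil$. Along any subsequence with $n/k<2\ell^2$, we have $R_0=(1-o(1))R$, and Theorem~\ref{th:basic} suffices. Assume then that $n/k\ge2\ell^2$, and set
\[
d=\ell\Big\lfloor\frac n{k\ell}\Big\rfloor,\qquad k'=k-2\ell,\qquad \sigma_0=\frac q{4\sqrt{\ln n}},\qquad t_0=\frac{2\ell\epsilon}{\sigma_0\sqrt d}.
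\]
Then $d\ge\max\{\ell^2,n/(2k)\}$, $k'=(1-o(1))k$ and $\epsilon/\sigma_0\to0$. Let $\mathcal T$ be the grid of spacing $t_0$ in $[\pi/4,\pi/3]$ that starts at $\pi/4$. For large $n$,
\begin{equation}\label{eq:count}
|\mathcal T|\le2^R,\qquad \log\big((d-1)|\mathcal T|\big)\ge R-O(\log R+\log\log n)=(1-o(1))R .
\end{equation}

Take $k'$ disjoint blocks of $d$ nodes, and set all other messages to zero. For each block $j$, draw the following independently of one another and of $\omega$:
\begin{itemize}
\item a uniformly random orthonormal basis $o_{j,0},\dots,o_{j,d-1}$ of the block;
\item chi variables $r_j$ and $r_j'$ with $d$ and $d-1$ degrees of freedom, and a standard Gaussian $\zeta_j$;
\item uniform $S_j\in\{1,\dots,d-1\}$ and $\theta_j\in\mathcal T$.
\end{itemize}
Let $\Lambda$ consist of $\omega$ and the variables in the first two items, for all $j$. By rotation invariance,
\[
u_j=r_jo_{j,S_j}\qquad\text{and}\qquad z_j=r_j'o_{j,0}+\zeta_jo_{j,S_j}
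\]
are independent standard Gaussian vectors on block $j$. Define the message vector
\[
X=\sigma_0\sum_j(z_j+u_j\tan\theta_j)=\sigma_0\sum_jr_j'o_{j,0}+\sigma_0\sum_j(\zeta_j+r_j\tan\theta_j)\,o_{j,S_j},
\]
and let $M=f(X,\omega)$. Choose an orthonormal basis $\phi$ containing all $o_{j,s}$ with $s\ge1$ and the normalization of $\sum_jr_j'o_{j,0}$. It can be chosen as a function of $\Lambda$ that does not involve $\omega$, and $X$ is $(k'+1)$-sparse in it. Given the angles, each $X_v$ is centered Gaussian with variance at most $4\sigma_0^2$. So, for any fixed angles, $X$ lies outside the cube with probability at most $2ne^{-q^2/(8\sigma_0^2)}=2/n$. All estimates below are uniform in $j$.

\paragraph{Recovering the supports.}
Given $(M,\Lambda)$, run the decoder with $\phi$. Let $\hat s\in\{-1,1\}^d$ be the sign vector of $\hat X-\sigma_0r_j'o_{j,0}$ on block $j$. On this block,
\[
X-\sigma_0r_j'o_{j,0}=\sigma_0(\tan\theta_j+\zeta_j/r_j)\,u_j,
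\]
and the factor in parentheses is at least $1/2$ with probability $1-o(1)$. In that case $\hat s_v$ differs from the sign of $u_{j,v}$ only if $|\hat X_v-X_v|>\epsilon$ or $|u_{j,v}|\le2\epsilon/\sigma_0$. Each of these events has probability $o(1)$, uniformly in $v$. The number $\nu$ of wrong signs is therefore $o(d)$ in probability. By Cauchy--Schwarz and the law of large numbers, with probability $1-o(1)$,
\[
\langle\hat s,o_{j,S_j}\rangle\ge\frac{\|u_j\|_1}{\|u_j\|_2}-2\sqrt\nu\ge\big(\sqrt{2/\pi}-o(1)\big)\sqrt d\ge\frac{\sqrt d}2 .
\]
Since $\|\hat s\|_2^2=d$, at most four basis vectors have such a large inner product with $\hat s$. Fano's inequality for lists gives
\begin{equation}\label{eq:fanoS}
H(S_j\mid M,\Lambda)\le3+o(R).
\end{equation}

\paragraph{Recovering the angles.}
Given $\Lambda$ and $S=(S_j)_j$, all the vectors $z_i,u_i$ are known. Fix $j$. For $\theta\in\mathcal T$ put
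\[
G_\theta=z_j\cos\theta+u_j\sin\theta,\qquad \sigma_\theta=\sigma_0/\cos\theta\ge\sqrt2\,\sigma_0 .
\]
When $\theta_j=\theta$, block $j$ of $X$ equals $\sigma_\theta G_\theta$. Let $W=(z_i,u_i)_{i\ne j}$, and let $U$ be the restriction of $X$ to the nodes outside block $j$. Then $U$ lies in the span of $\sum_{i\ne j}z_i$ and the $u_i$ with $i\ne j$, which has dimension at most $k'=k-2\ell$. For each $\theta$, apply the lemma with $\sigma=\sigma_\theta$ to obtain $\tilde P^\theta$. The right side of \eqref{eq:mass} is $1-o(1)$, uniformly in $\theta$.

For distinct $\theta,\theta'\in\mathcal T$, the pair $(G_\theta,G_{\theta'})$ is independent of $(\omega,W)$ and has correlation
\[
0\le\cos(\theta-\theta')\le e^{-t_0^2/2}=\exp\Big(-\frac{2\ell^2\epsilon^2}{\sigma_0^2d}\Big).
\]
This is at most the value of $\rho_1$ for both $\sigma_\theta$ and $\sigma_{\theta'}$. The bilinear form \eqref{eq:hermite} is positive semidefinite, so Cauchy--Schwarz and \eqref{eq:aff} give
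\[
\EE\sum_c\sqrt{\tilde P^\theta_{G_\theta}(c)\,\tilde P^{\theta'}_{G_{\theta'}}(c)}\le2^{-\ell/16}\le2^{-2R}.
\]
Estimate $\theta_j$ by a maximizer of $\tilde P^\theta_{G_\theta}(M)$ over $\theta\in\mathcal T$. When $\theta_j=\theta$, the error probability is at most
\[
1-\EE\sum_c\tilde P^\theta_{G_\theta}(c)+\sum_{\theta'\ne\theta}\EE\sum_c\tilde P^\theta_{G_\theta}(c)\,\mathbf 1\big\{\tilde P^{\theta'}_{G_{\theta'}}(c)\ge\tilde P^\theta_{G_\theta}(c)\big\}\le o(1)+|\mathcal T|2^{-2R}=o(1).
\]
By Fano's inequality,
\begin{equation}\label{eq:fanoT}
H(\theta_j\mid M,\Lambda,S)\le1+o(R).
\end{equation}

The pairs $(S_j,\theta_j)$ are independent, uniform, and independent of $\Lambda$. Combining \eqref{eq:count}, \eqref{eq:fanoS} and \eqref{eq:fanoT},
\[
B\ge I\big((S_j,\theta_j)_{j\le k'};M\mid\Lambda\big)\ge k'\Big(\log\big((d-1)|\mathcal T|\big)-4-o(R)\Big)\ge(1-o(1))kR .
\]
This proves the theorem. \qed

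\end{document}
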